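\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Look}{\mathrm{Lookahead}}
\newcommand{\Add}{\mathrm{Add}}

\title{Bellman Residual Guarantees without Minimization:\\
Hardness, Envelopes, and Polynomial-Time Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global minimizer of the control Bellman residual yields a policy with loss at most $2\eps/(1-\gamma)$, where $\eps$ is the smallest residual that the features allow. The objective is nonconvex, and the stationary points found by descent methods carry no such bound. We show that the bound can be attained without finding the minimizer. For linear state-value features, we give a simulator-based planner that solves only convex programs and has loss at most $2\eps/(1-\gamma)+\xi$, for any $\xi>0$. It needs no Bellman completeness, action gap, or exploratory distribution. Its running time does not depend on the number of states and is polynomial in the remaining parameters, which include a coverage coefficient of the next feature vector. This coefficient is small for state aggregation, for low-rank transitions, and under pushforward coverability. The constant $2$ is optimal. The method extends to least-squares residuals, soft residuals, and zero-sum games. In contrast, minimizing the residual has the exact approximation threshold $(1+\gamma)/(1-\gamma)$, and it is NP-hard to find a parameter whose greedy policy has loss at most $\eps/(50(1-\gamma)^2)$.
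\end{abstract}

\section{Introduction}

Large Markov decision problems are usually solved within a linear class of value functions $V_\theta$. A direct way to choose $\theta$ is to minimize the control Bellman residual (CBR) $TV_\theta-V_\theta$, where $T$ is the Bellman optimality operator~\citep{baird}. The case for doing so rests on a bound of \citet{williams}. With $H=1/(1-\gamma)$, the greedy policy $\pi_\theta$ satisfies
\begin{equation}\label{eq:wb}
J^*-J(\pi_\theta)\le 2H\,\|TV_\theta-V_\theta\|_\infty .
\end{equation}
A global minimizer therefore loses at most $2H\eps$, where $\eps$ is the smallest residual in the class. This guarantee is linear in the horizon, and it asks the class to contain only one good function. The bounds for approximate value and policy iteration require every iterate to be well approximated. The bounds for approximate linear programming are quadratic in the horizon.

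The obstacle is computation. \citet{leeyang} describe the nonconvex geometry of the squared CBR and study descent to its stationary points. They note that the policy at a stationary point is hard to relate to an optimal policy, and their approximation bound concerns the global minimizer. This leaves a basic question: can an efficient algorithm deliver what the global minimizer promises?

We first show that it cannot do so in the usual way. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves on the trivial approximation factor $(1+\gamma)H$ for the residual. Moreover, every polynomial-time algorithm that returns a parameter and acts greedily has worst-case loss $\Omega(H^2\eps)$.

Our main result is that the answer is nevertheless yes. The problem is hard because all states and all time steps must share one parameter. We let each transition choose its own parameter, namely the best linear lower estimate of the values computed one step later. This choice is a convex program. The resulting policy $\hat\pi$ satisfies
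\[
\E J(\hat\pi)\ \ge\ \max_\theta\Big\{\E_{s\sim\rho}V_\theta(s)-H\,\|(V_\theta-TV_\theta)_+\|_\infty\Big\}-\xi\ \ge\ J^*-2H\eps-\xi ,
\]
where $\rho$ is the initial distribution and $\xi>0$ is arbitrary. The algorithm explores on its own. A coverage coefficient of the features enters its running time, but neither this coefficient nor the dimension multiplies $\eps$. We then treat weighted least-squares residuals and the soft control Bellman residual (SCBR) in the same way.

\section{Related work}

\citet{munos} extended~\eqref{eq:wb} to weighted norms, and \citet{xiejiang} used such bounds to obtain batch guarantees that are linear in the horizon, by means of nonconvex programs. \citet{petrik} minimized the CBR over linear state-value functions by bilinear programming and proved that the problem is NP-hard. We determine its approximation threshold and attain their policy guarantee in polynomial time. \citet{scherrer} obtained linear horizon dependence for value and policy iteration through nonstationary policies, with errors measured at every iterate. \citet{defarias} analyzed the linear programming approach, which needs only $V^*$ to be well approximated. \citet{shariff} turned it into a polynomial-time planner with loss $O(H^2\eps)$, given states whose features span all others by convex combinations. \citet{weisz} compete with the best policy whose value is linear, using polynomially many queries when the number of actions is fixed. \citet{kane} showed that, without further structure, planning is computationally hard even when $V^*$ is exactly linear.

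Two lines of work are closest to ours. The first concerns state aggregation, for which loss $O(H\eps)$ was obtained by \citet{vanroy}, by \citet{raam} through robust MDPs, and by \citet{dong} through optimistic Q-learning without a simulator. We extend this rate to general linear features. The second is the work of \citet{resets}, whose algorithm RVFS uses a local simulator and is efficient under pushforward coverability. It assumes either that $V^*$ is realizable and there is an action gap, or that every $V^\pi$ is realizable. For linear features we remove both requirements, weaken the coverage condition, and obtain the optimal dependence on misspecification. RVFS also handles general function classes and produces policies that run without a simulator, which we do not.

Several of our ingredients have precedents. \citet{wen} propagate optimistic constraints in deterministic systems. \citet{lralp} analyze relaxed linear programs through pointwise envelopes of a linear class. \citet{desai} penalize the Bellman inequalities $V\ge TV$ by a hinge, whereas we use a hinge for the opposite, nonconvex inequalities. Our counting argument is a variant of the coverability argument of \citet{coverability}, applied to pairs consisting of a feature vector and a value level.

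\section{Preliminaries}

\subsection{Markov decision problem}

The state space $\cS$ and the action space $\cA$ are finite, and $\cS$ may be arbitrarily large. Action $a$ in state $s$ earns $R(s,a)\in[-1,1]$ and leads to a state drawn from $P_{sa}$. The initial distribution is $\rho$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Policies may be randomized and history dependent. The expected discounted return of $\pi$ is $J(\pi)$, and its supremum is $J^*$. We write $V^\pi$ for the value function of a stationary policy and $V^*$ for the optimal one.

A planner has a \emph{local simulator}. It can draw states from $\rho$. At any state $s$ that it has already seen, it can read the features and rewards and draw from $P_{sa}$. It may also do so while acting, as one must even to act greedily on a state-value function. Running time counts simulator calls and arithmetic operations.

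\subsection{Definitions and notation}

For a distribution $p$ and a function $g$ on $\cS$, we write $pg=\sum_xp(x)g(x)$ and $\|g\|_{r,p}=(p|g|^r)^{1/r}$. Also $g_+=\max\{g,0\}$. The Bellman operator is
\[
(TV)(s)=\max_{a\in\cA}\{R(s,a)+\gamma P_{sa}V\}.
\]
The features $\psi:\cS\to\R^m$ satisfy $\|\psi(s)\|_2\le1$. We set $V_\theta=\psi^\top\theta$ and, for a given $B\ge1$,
\[
\eps=\min_{\|\theta\|_2\le B}\|TV_\theta-V_\theta\|_\infty .
\]
Let $\cP$ consist of $\rho$ and all the distributions $P_{sa}$.

\begin{definition}
The \emph{feature coverability} is
\[
C_\psi=\sum_{z\in\psi(\cS)}\ \max_{p\in\cP}\ p\{x:\psi(x)=z\}.
\]
For a distribution $\mu$ on $\cS$, the \emph{concentrability} $C_\mu$ is the least number with $p\le C_\mu\mu$ for all $p\in\cP$.
\end{definition}

The coefficient $C_\mu$ is the one used by \citet{munos}, and $\min_\mu C_\mu$ is the pushforward coverability used in~\citep{resets}. The coefficient $C_\psi$ depends only on the law of the next feature vector. The rest of the state may evolve arbitrarily.

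\begin{proposition}\label{prop:cov}
The coefficient $C_\psi$ is at most each of the following:
\begin{enumerate}
\item the number of distinct feature vectors, which is $m$ for state aggregation;
\item $\min_\mu C_\mu$;
\item $d+1$, where $d$ is the rank of the matrix with rows $P_{sa}$.
\end{enumerate}
\end{proposition}

Our algorithm needs an upper bound on $C_\psi$. It does not need the best $\mu$ or a factorization of the transitions. The proofs of all results are collected in the Appendix.

\section{Control Bellman residual (CBR)}

\subsection{Hardness of minimization}

In this subsection the MDP and the features are given as tables, $\gamma$ is a fixed rational number, and $\theta$ ranges over all of $\R^m$. One can then compute $V^*$ and project it onto the class. This turns out to be the best possible way to minimize the residual.

\begin{theorem}\label{thm:hard}
A parameter with $\|TV_\theta-V_\theta\|_\infty\le\frac{1+\gamma}{1-\gamma}\,\eps$ can be found in polynomial time. Achieving any smaller constant factor is NP-hard. Both statements also hold for linear action-value functions $Q_\theta$. For the objective $\frac12\|TQ_\theta-Q_\theta\|_2^2$ of~\citep{leeyang}, the factor $(\frac{1+\gamma}{1-\gamma})^2|\cS\times\cA|$ is achievable in polynomial time, and the factor $|\cS\times\cA|^{1-\tau}$ is NP-hard for every $\tau>0$.
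\end{theorem}

A parameter with a large residual could still have a good greedy policy. The next result shows that such parameters are also hard to find.

\begin{theorem}\label{thm:greedy}
Let $\gamma\ge3/4$. If a polynomial-time algorithm always returns a parameter with $J^*-J(\pi_\theta)\le H^2\eps/50$, then $\mathrm P=\mathrm{NP}$.
\end{theorem}

This applies to residual gradient methods, to approximate linear programming, and to any other method that ends with one greedy policy. To reach $2H\eps$, we must leave this class of policies.

\subsection{Envelope method}

We allow the functions to be lowered by a constant:
\[
U=\{u=(\theta,b):\|\theta\|_2\le B,\ b\le0\},\qquad V_u=V_\theta+b,\qquad G=B+H .
\]
If $V_u\le TV_u$, then the greedy policy of $V_u$ earns at least $\rho V_u$. This constraint is nonconvex, since $u$ appears under the maximum on its right side. We replace the right side by numbers computed earlier.

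For each time $h=0,\dots,N$, we keep a convex penalty $\Omega_h:U\to[0,\infty)$, initially zero. It measures by how much $V_u$ exceeds the values recorded at time $h$. The penalties define an \emph{envelope} on distributions and a value on states:
\begin{equation}\label{eq:env}
\cE_h(p)=\max_{u\in U}\{pV_u-\Omega_h(u)\},\qquad
v_h(s)=\max_{a\in\cA}\{R(s,a)+\gamma\,\cE_{h+1}(P_{sa})\}.
\end{equation}
The maximizing $u$ depends on $p$, so the planner is not tied to one function of the class.

Duality explains why this avoids the instability of projected value iteration. Suppose that $u$ is unconstrained and the penalty is $\nu(V_u-v)_+$ for a measure $\nu$. Then the envelope at $p$ is the least value of $qv$ over all distributions $q\le\nu$ with the same feature mean as $p$. When finite, this is monotone and nonexpansive in $v$, and it is exact when $v$ is linear.

The algorithm evaluates~\eqref{eq:env} with samples of size $n$, through two subroutines.

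\paragraph{$\Look_h(s)$.} For each action $a$, draw $n$ states from $P_{sa}$, with empirical law $\hat p_a$. Find $u_a\in U$ that maximizes the concave function $\hat p_aV_u-\Omega_{h+1}(u)$ to within $1/\sqrt n$, and set
\[
\hat q_a=R(s,a)+\gamma\{\hat p_aV_{u_a}-\Omega_{h+1}(u_a)\}.
\]
Return an action that maximizes $\hat q_a$, together with the \emph{label} $y=\max\{-H,\max_a\hat q_a\}$.

\paragraph{$\Add_h(p,w)$.} Draw $x_1,\dots,x_n$ from $p$, obtain labels $y_i$ from $\Look_h(x_i)$, and update
\[
\Omega_h(u)\leftarrow\Omega_h(u)+\frac wn\sum_{i=1}^n\big(V_u(x_i)-y_i\big)_+ .
\]

The policy $\pi_\Omega$ plays the action returned by $\Look_h(s_h)$ at each time $h<N$, and acts arbitrarily afterwards. Algorithm~\ref{alg} runs this policy and lowers the envelope along its path. Labels are never recomputed. This is what allows the analysis to count feature vectors instead of states.

\begin{algorithm}[ht]
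\caption{Envelope method}\label{alg}
\begin{algorithmic}[1]
\State Set $\Omega_0=\dots=\Omega_N=0$
\For{$k=1,\dots,K$}
\State Let $\pi^k$ be the policy $\pi_\Omega$ for the current penalties
\State Simulate $\pi^k$ from $\rho$ for $N$ steps, and set $p_0^k=\rho$ and $p^k_{h+1}=P_{s_ha_h}$
\State For $h=0,\dots,N-1$ in increasing order, call $\Add_h(p_h^k,1)$
\EndFor
\State Return $\hat\pi=\pi^k$ for a uniformly random $k\in\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

\subsection{Error bounds}

The following theorem is our main result. It makes no realizability assumption.

\begin{theorem}\label{thm:main}
Let $C\ge C_\psi$ and $\xi\in(0,1]$. Run Algorithm~\ref{alg} with
\[
K=\lceil 3HGC/\xi\rceil,\qquad N=\lceil H\ln(3G/\xi)\rceil,\qquad n=\big\lceil|\cA|(36HGK/\xi)^2\big\rceil .
\]
Then, for every $\theta$ with $\|\theta\|_2\le B$,
\begin{equation}\label{eq:main}
\E J(\hat\pi)\ \ge\ \rho V_\theta-H\,\|(V_\theta-TV_\theta)_+\|_\infty-\xi .
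\end{equation}
The algorithm, and each step of $\hat\pi$, takes time polynomial in $m,|\cA|,B,H,C$ and $1/\xi$. The number of simulator calls does not depend on $m$.
\end{theorem}

When $V_\theta\ge TV_\theta$, the right side of~\eqref{eq:main} is, up to $\xi$, the guarantee that \citet{petrik} optimize with a bilinear program. Algorithm~\ref{alg} attains the best such guarantee without identifying the parameter that gives it.

\begin{corollary}\label{cor:main}
The policy of Theorem~\ref{thm:main} satisfies
\[
J^*-\E J(\hat\pi)\le2H\eps+\xi .
\]
Moreover, for every stationary policy $\pi$, optimal or not,
\[
J(\pi)-\E J(\hat\pi)\le2H\min_{\|\theta\|_2\le B}\|V_\theta-V^\pi\|_\infty+\xi .
\]
\end{corollary}

In particular, linearity of $V^*$ and pushforward coverability suffice for polynomial-time planning, with no action gap. The factor $2H$ cannot be improved, even with unlimited computation.

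\begin{proposition}\label{prop:tight}
Let $L=\lceil\sqrt H\rceil$ and $\eps_0\in(0,1]$. Consider any planner that makes at most $2^{L/2}$ simulator calls before its $L$-th action. There is an MDP with two actions, $m=C_\psi=1$ and $\eps=\eps_0$ on which its loss is at least
\[
2H\eps\,\gamma^L(1-2^{1-L/2})=(2-o(1))H\eps\qquad(H\to\infty).
\]
\end{proposition}

\subsection{Least-squares case}

A least-squares objective tolerates large residuals on states of small weight. For weights $\mu$, the counterpart of~\eqref{eq:wb} is the bound $2HC_\mu^{1/r}\|TV_\theta-V_\theta\|_{r,\mu}$ of \citet{munos}. If we can sample from $\mu$, one backward pass attains the minimum of this bound over both $\theta$ and $r$.

\begin{theorem}\label{thm:weighted}
Let $C\ge C_\mu$ and $\xi\in(0,1]$. Take $N$ as above and $n=\lceil|\cA|(36HGC/\xi)^2\rceil$. Starting from zero penalties, call $\Add_h(\mu,C)$ for $h=N-1,\dots,0$, and let $\hat\pi=\pi_\Omega$. This takes polynomial time, and for every $r\in[1,\infty]$,
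\[
J^*-\E J(\hat\pi)\ \le\ 2HC^{1/r}\min_{\|\theta\|_2\le B}\|TV_\theta-V_\theta\|_{r,\mu}+\xi .
\]
\end{theorem}

For the squared objective $f(\theta)=\frac12\|TV_\theta-V_\theta\|_{2,\mu}^2$, the loss is thus at most $2H\sqrt{2C\min f}+\xi$, whatever local minima $f$ may have.

\section{Soft control Bellman residual (SCBR)}

The analysis uses few properties of the maximum over actions, so it carries over to other Bellman operators.

\subsection{Entropy-regularized control}

For a temperature $\lambda>0$, let
\[
(F_\lambda V)(s)=\lambda\ln\sum_{a\in\cA}\exp\big\{(R(s,a)+\gamma P_{sa}V)/\lambda\big\}.
\]
The matching return $J_\lambda$ adds to each reward $\lambda$ times the entropy of the action distribution. In $\Look$, we replace $\max_a\hat q_a$ by $\lambda\ln\sum_ae^{\hat q_a/\lambda}$ and draw the action with probability proportional to $e^{\hat q_a/\lambda}$.

\begin{theorem}\label{thm:soft}
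For every $\lambda>0$, Theorems~\ref{thm:main} and~\ref{thm:weighted} and the first bound of Corollary~\ref{cor:main} hold with $(F_\lambda,J_\lambda)$ in place of $(T,J)$, with the same $K$, $N$ and $n$.
\end{theorem}

\subsection{Zero-sum games}

Now let an action be a pair of moves, chosen simultaneously by the planner and an opponent. Let $(TV)(s)$ be the value of the matrix game with entries $R(s,a)+\gamma P_{sa}V$, and let $J^*$ be the value of the Markov game. Here neither $V\le TV$ nor $V\ge TV$ is a convex constraint, so the linear programming approach is unavailable. In $\Look$, we replace $\max_a\hat q_a$ by the value of the matrix $\hat q$ and play a maximin strategy for it.

\begin{theorem}\label{thm:games}
In a zero-sum Markov game, the bound of Theorem~\ref{thm:weighted} holds for the return of $\hat\pi$ against a best response. If the episodes of Algorithm~\ref{alg} are played against arbitrary opponents, then~\eqref{eq:main} and the first bound of Corollary~\ref{cor:main} hold for the expected average return of these episodes.
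\end{theorem}

\section{Conclusion}

Minimizing the control Bellman residual is as hard to approximate as it could be, but the policy guarantee of the minimizer can be reached by convex programming. The planner obtains it by using a different linear function for each transition.

The positive results have three limits. The policy uses the simulator while acting. The polynomials in the running time are large, and we have not tried to optimize them. Finally, the results concern state-value features. For the action-value parametrization of~\citep{leeyang}, the induced state value $\max_aQ_\theta(s,a)$ is not linear in $\theta$, so~\eqref{eq:env} is no longer a convex program, and we claim no efficient algorithm for it.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{section}{0}

\section{Basic lemmas}

We begin with the standard telescoping identity behind~\eqref{eq:wb}.

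\begin{lemma}\label{lem:tele}
For every function $V$ and every policy $\pi$,
\[
J(\pi)\le\rho V+\sum_{h\ge0}\gamma^h\,\E^\pi(TV-V)(s_h),
\]
with equality if $\pi$ is greedy for $V$.
\end{lemma}
\begin{proof}
We have $J(\pi)-\rho V=\sum_h\gamma^h\E^\pi[R(s_h,a_h)+\gamma P_{s_ha_h}V-V(s_h)]$. Each bracket is at most $(TV-V)(s_h)$, with equality for a greedy action.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The term of $C_\psi$ indexed by $z$ is at most $1$, and it is also at most $C_\mu\mu\{\psi=z\}$. This gives the first two bounds. For the third, we use a barycentric spanner~\citep{spanner}. Choose rows $p_1,\dots,p_d$ that maximize the absolute determinant in a basis of the row space. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Hence every $p\in\cP$ satisfies $p\le\rho+p_1+\dots+p_d$, and the second bound applies.
\end{proof}

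\section{CBR hardness}

We use two published results. A label cover instance is a bipartite graph with sides $\mathcal I$ and $\mathcal J$, an alphabet $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge $e=(i,j)$. A labeling satisfies $e$ if $f_e$ sends the label of $i$ to the label of $j$. For every $\kappa>0$ there is a $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\kappa$ fraction of the edges~\citep{almss,raz}. Also, for every $\kappa>0$ it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment satisfies at most a $7/8+\kappa$ fraction of the clauses~\citep{hastad}.

For action-value functions, $T$ denotes the usual operator $(TQ)(s,a)=R(s,a)+\gamma P_{sa}\max_{a'}Q(\cdot,a')$. Where we do not mention actions, all actions behave alike.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
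\emph{Upper bounds.} Since $T$ is a $\gamma$-contraction,
\[
(1-\gamma)\|V-V^*\|_\infty\le\|TV-V\|_\infty\le(1+\gamma)\|V-V^*\|_\infty .
\]
Compute $V^*$, and then a minimizer of $\|V_\theta-V^*\|_\infty$, by linear programming. Its residual is at most $(1+\gamma)H\eps$. The same argument applies to $Q_\theta$. The least-squares factor follows from $\|g\|_\infty^2\le\|g\|_2^2\le|\cS\times\cA|\,\|g\|_\infty^2$.

\emph{Hardness in the maximum norm.} Fix $\tau\in(0,1/2)$ and take a label cover instance with $\kappa<\tau/(2H+1)$ and no isolated vertices. Consider vectors $x$ with an entry $x_w(c)$ for each vertex $w$ and each $c\in\Sigma$. Write $x_w(Y)=\sum_{c\in Y}x_w(c)$. The parameter space is the linear subspace defined by
\[
x_j(c)=x_i(f_e^{-1}(c))\qquad\text{for all }e=(i,j)\text{ and }c\in\Sigma .
\]
A basis can be computed in polynomial time. The action set is $\Sigma$, and there are two kinds of states.
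\begin{itemize}
\item For each vertex $w$ and each $Y\subseteq\Sigma$, the state $(w,Y)$ is absorbing, has reward $(1-\gamma)/2$, and has approximate value $x_w(Y)$. Its residual is $(1-\gamma)(\frac12-x_w(Y))$.
\item Each $j\in\mathcal J$ is a state with approximate value $0$. Action $c$ has reward $-(1+\gamma)/2$ and leads to $(j,\{c\})$. The residual is $\gamma\max_cx_j(c)-(1+\gamma)/2$.
\end{itemize}
The indicator vector of a satisfying labeling lies in the subspace, and all its residuals have absolute value $(1-\gamma)/2$.

Conversely, suppose all residuals of some $x$ have absolute value at most $(1+\gamma)/2-\tau$. The absorbing states give $|x_w(Y)|\le H+\frac12$ for all $Y$, and so $\|x_w\|_1\le2H+1$. The other states give a label $c_j$ with $x_j(c_j)\ge\tau$ for each $j\in\mathcal J$. Give $j$ this label, and give each $i\in\mathcal I$ the label $c$ with probability $|x_i(c)|/\|x_i\|_1$. For an edge $e=(i,j)$ we have $x_i(f_e^{-1}(c_j))\ge\tau$. Thus $e$ is satisfied with probability at least $\tau/(2H+1)>\kappa$. It is therefore NP-hard to distinguish $\eps\le(1-\gamma)/2$ from $\eps\ge(1+\gamma)/2-\tau$, and $\tau$ was arbitrary.

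For action-value functions, let all actions at $j$ lead to a new state $j'$, with the same reward and approximate value as before. At $j'$, action $c$ has approximate value $x_j(c)$, has reward $(1-\gamma)/2$, and leads to $(j,\{c\})$. The set of residuals is unchanged.

\emph{Hardness for least squares.} Take a 3-CNF formula with $m$ variables, and give the two literals of variable $i$ the values $\theta_i$ and $-\theta_i$. There are three actions. Each literal is an absorbing state with reward $0$, at which $Q_\theta$ is the value of the literal. Each clause is a state whose actions lead to its three literals with reward $0$, and $Q_\theta$ is the value of the chosen literal. Let $n_0$ be the number of these states. For each clause, add $D$ states with $Q_\theta=0$ and reward $-\gamma$ that lead to the clause.

For a satisfying $\theta\in\{\pm1\}^m$, the added states have residual zero, so $\|TQ_\theta-Q_\theta\|_2^2\le3n_0$. If the formula is unsatisfiable, then every $\theta$ has a clause whose three literal values are at most $0$, so $\|TQ_\theta-Q_\theta\|_2^2\ge3D\gamma^2$. We have $|\cS\times\cA|\le6Dn_0$. With $D=n_0^{\lceil3/\tau\rceil}$ and $n_0$ large, the ratio $\gamma^2D/n_0$ exceeds $|\cS\times\cA|^{1-\tau}$.
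\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Take a formula with three literals per clause. Each literal is an absorbing state with reward $0$ and $V_\theta=\pm\theta_i$. Each clause is a state with $V_\theta=0$ and four actions. Three of them lead to its literals with reward $-\gamma$. The fourth stays at the clause with reward $-\gamma/2$. Let $\rho$ be uniform on the clauses.

If the formula is satisfiable, a satisfying $\theta\in\{\pm1\}^m$ has residual $0$ at the clauses and $\pm(1-\gamma)$ at the literals. So $\eps\le1/H$, and the algorithm returns a $\theta$ with loss at most $H/50$.

Set variable $i$ to true when $\theta_i>0$. At a violated clause, each exit has one-step value at most $-\gamma$, while staying has one-step value $-\gamma/2$. The greedy policy therefore stays forever and earns $-\gamma H/2$, although $V^*\ge-\gamma$ there. Since $H\ge4$, the loss at this clause is at least $\gamma(H/2-1)\ge3H/16$. The fraction of violated clauses is thus at most $16/150<1/9$. So we can satisfy more than $8/9$ of the clauses of any satisfiable formula in polynomial time. By the result of~\citep{hastad}, $\mathrm P=\mathrm{NP}$.
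\end{proof}

\section{CBR envelope method}

Throughout, $\eta=G\sqrt{|\cA|/n}$. All labels are at least $-H$, so $\Omega_h(0,-H)=0$. Since $1+\gamma H=H$, it follows that
\begin{equation}\label{eq:range}
\cE_h\ge-H,\qquad v_h\ge-H,\qquad V_u\le B\quad(u\in U).
\end{equation}
If $b<-G$, then $V_u<-H$. Every maximization over $U$ in~\eqref{eq:env} and in $\Look$ may therefore be restricted to the compact convex set $U_0=\{u\in U:b\ge-G\}$.

\subsection{Sampling errors}

\begin{lemma}\label{lem:acc}
Fix the penalties, and hence $v_h$.
\begin{enumerate}
\item If $\Look_h(s)$ returns the action $a$ and the label $y$, then $\E|y-v_h(s)|\le\eta$ and
\[
\E\big[R(s,a)+\gamma\{P_{sa}V_{u_a}-\Omega_{h+1}(u_a)\}\big]\ge v_h(s)-2\eta .
\]
\item For the points and labels of a call $\Add_h(p,w)$, the quantity
\[
\Delta=\sup_{u\in U}\Big|\frac1n\sum_{i=1}^n(V_u(x_i)-y_i)_+-p(V_u-v_h)_+\Big|
\]
satisfies $\E\Delta\le9\eta$.
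\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=B\max_a\|\hat p_a\psi-P_{sa}\psi\|_2$. Each of these norms has second moment at most $1/n$, so $\E D+1/\sqrt n\le\eta$. For all $a$ and $u$ we have $|\hat p_aV_u-P_{sa}V_u|\le D$. Thus, for every action $a$,
\begin{equation}\label{eq:entry}
\begin{aligned}
\big|\hat q_a-R(s,a)-\gamma\cE_{h+1}(P_{sa})\big|&\le D+1/\sqrt n,\\
R(s,a)+\gamma\{P_{sa}V_{u_a}-\Omega_{h+1}(u_a)\}&\ge\hat q_a-D .
\end{aligned}
\end{equation}
The first line gives $|\max_a\hat q_a-v_h(s)|\le D+1/\sqrt n$. By~\eqref{eq:range}, clipping at $-H$ does not increase this error. Together with the second line, this proves the first part.

For the second part, replace each $y_i$ by $v_h(x_i)$. This changes $\E\Delta$ by at most $\eta$. Both terms vanish outside $U_0$. The functions $\varphi_i(t)=(t-G-v_h(x_i))_+$ are $1$-Lipschitz and vanish at $0$. For such functions and independent uniform signs $\sigma_i$, the contraction inequality~\citep[Theorem~4.12]{lt} states that $\E\sup_t|\sum_i\sigma_i\varphi_i(t_i)|\le2\,\E\sup_t|\sum_i\sigma_it_i|$ over any bounded set of vectors $t$. After symmetrization, the remaining expected supremum is therefore at most
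\[
4\,\E\sup_{u\in U_0}\Big|\frac1n\sum_i\sigma_i\big(\psi(x_i)^\top\theta+b+G\big)\Big|\le\frac{4(B+G)}{\sqrt n}\le8\eta .\qedhere
\]
\end{proof}

\subsection{Two comparison lemmas}

The first lemma says that the envelope stays above every function of the class whose residual is small. Errors from later times are absorbed by lowering the constant $b$. They are therefore not multiplied by the weights, and they add up only once over the horizon.

\begin{lemma}\label{lem:opt}
Fix $u\in U$ and write $V=V_u$. Consider the procedure of Theorem~\ref{thm:main} or of Theorem~\ref{thm:weighted}. There is a random variable $c_0$ such that $\cE_0(\rho)\ge\rho V-c_0$ at every moment of the run, and
\[
\E c_0\le\sum_{h<N}\gamma^h\,\E\sum_{\text{calls }\Add_h(p,w)}w\,\big\{p(V-TV)_++\eta\big\}.
\]
\end{lemma}
\begin{proof}
For a point $x_i$ of a call to $\Add_h$, let $e_i=|y_i-v_h(x_i)|$, with $v_h$ taken at the time of that call. Set $c_N=0$ and
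\[
c_h=\gamma c_{h+1}+\sum_{\text{calls }\Add_h(p,w)}\frac wn\sum_{i=1}^n\big\{(V-TV)_+(x_i)+e_i\big\},
\]
where the sum covers the whole run. Lemma~\ref{lem:acc} gives the bound on $\E c_0$.

We show by downward induction on $h$ that $\cE_h(p)\ge pV-c_h$ for all distributions $p$, at every moment. This holds for $h=N$ because $\Omega_N=0$. If it holds for $h+1$, then $v_h\ge TV-\gamma c_{h+1}$ at every moment. Every label at time $h$ therefore satisfies
\[
V(x_i)-\gamma c_{h+1}-y_i\le(V-TV)_+(x_i)+e_i .
\]
Since $c_{h+1}\ge0$, the function $V-\gamma c_{h+1}$ equals $V_{u'}$ for some $u'\in U$. The last display gives $\Omega_h(u')\le c_h-\gamma c_{h+1}$. Using $u'$ in~\eqref{eq:env} completes the induction.
\end{proof}

The second lemma says that the policy earns the value of the envelope, except where the penalty fails to account for an overestimate.

\begin{lemma}\label{lem:earn}
Fix the penalties and run $\pi_\Omega$. Let $p_0=\rho$, $p_{h+1}=P_{s_ha_h}$, and
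\[
X_h=\sup_{u\in U}\big\{p_h(V_u-v_h)_+-\Omega_h(u)\big\}.
\]
Then $J(\pi_\Omega)\ge\cE_0(\rho)-\sum_{h<N}\gamma^h\E X_h-2H\eta-\gamma^NG$.
\end{lemma}
\begin{proof}
Let $u_0$ attain $\cE_0(\rho)$. Let $u_{h+1}$ be the parameter that $\Look_h(s_h)$ computed for the action $a_h$. Put $Y_h=p_hV_{u_h}-\Omega_h(u_h)$, so that $Y_0=\cE_0(\rho)$. By the definition of $X_h$,
\[
p_hv_h\ge p_hV_{u_h}-p_h(V_{u_h}-v_h)_+\ge Y_h-X_h .
\]
Given the past, $s_h$ has law $p_h$. Lemma~\ref{lem:acc} therefore gives
\[
\E[R(s_h,a_h)+\gamma Y_{h+1}]\ge\E[p_hv_h]-2\eta\ge\E[Y_h-X_h]-2\eta .
\]
Multiply by $\gamma^h$ and sum over $h<N$. The terms $Y_h$ telescope. Finally, $Y_N\le B$, and the rewards from time $N$ onward contribute at least $-\gamma^NH$.
\end{proof}

\subsection{Error bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A superscript $k$ refers to episode $k$ and to the penalties at its start. The calls to $\Add_h$ are made in increasing order of $h$. So the labels produced after episode $k$ at time $h$ use $\Omega_{h+1}^k$, and they estimate $v_h^k$.

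\emph{Step 1: the total overestimate.} Fix $h$ and define $L^k(u)=p_h^k(V_u-v_h^k)_+$. Let $\Delta^k$ be the error of the corresponding call in Lemma~\ref{lem:acc}. Then $\Omega_h^k(u)\ge\sum_{j<k}(L^j(u)-\Delta^j)$, and hence
\begin{equation}\label{eq:X}
X_h^k\le\sup_{u\in U}\Big\{L^k(u)-\sum_{j<k}L^j(u)\Big\}+\sum_{j<k}\Delta^j .
\end{equation}
For a feature vector $z$ and a level $t\in[-H,B]$, let
\[
q^k(z,t)=p_h^k\{x:\psi(x)=z,\ v_h^k(x)\le t\},\qquad M^k=\max_{j\le k}q^j,\qquad M^0=0 .
\]
By~\eqref{eq:range}, $(V_u-v_h^k)_+(x)$ is the length of the set of $t\in[-H,B]$ with $v_h^k(x)\le t<V_u(x)$. For $u=(\theta,b)$ this gives
\[
L^k(u)=\sum_z\int_{-H}^B\mathbf 1\{t<z^\top\theta+b\}\,q^k(z,t)\,dt .
\]
The indicator does not depend on $k$. The supremum in~\eqref{eq:X} is therefore at most
\[
\sum_z\int_{-H}^B\Big(q^k-\sum_{j<k}q^j\Big)_+dt\le\sum_z\int_{-H}^B(M^k-M^{k-1})\,dt .
\]
These bounds telescope in $k$. Since $M^K(z,t)\le\max_{p\in\cP}p\{\psi=z\}$, their sum is at most $GC_\psi$ on every run. With Lemma~\ref{lem:acc}, we obtain
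\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^K\E X_h^k\le\frac{GC}K+9K\eta .
\end{equation}

\emph{Step 2: the comparison.} Fix $\theta$, let $\delta=\|(V_\theta-TV_\theta)_+\|_\infty$, and let $V=V_\theta-H\delta$. Then $V-TV=V_\theta-TV_\theta-\delta\le0$. Lemma~\ref{lem:opt} gives $\E\cE_0^k(\rho)\ge\rho V-HK\eta$ for every $k$. Apply Lemma~\ref{lem:earn} to each episode, conditionally on the past. Averaging and using~\eqref{eq:avg},
\[
\E J(\hat\pi)\ge\rho V_\theta-H\delta-\frac{HGC}K-\gamma^NG-H(10K+2)\eta .
\]
Each of the last three terms is at most $\xi/3$, by the choice of $K$, $N$ and $n$. This proves~\eqref{eq:main}.

\emph{Step 3: the cost.} The algorithm calls $\Look$ at most $KN(n+1)$ times. Each call uses $n|\cA|$ samples and solves $|\cA|$ convex programs. Each program maximizes a concave $O(K)$-Lipschitz function over $U_0$, a product of a ball and an interval with diameter $O(G)$. The projected subgradient method reaches accuracy $1/\sqrt n$ in $O(nK^2G^2)$ steps, each of cost $O(mnK)$. Every law $p_h^k$ is either $\rho$ or a transition from a visited state, so the local simulator can sample it.
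\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\theta$ attain $\eps$. Lemma~\ref{lem:tele} gives $J^*\le\rho V_\theta+H\eps$, and~\eqref{eq:main} then gives the first bound. For the second, let $e=\|V_\theta-V^\pi\|_\infty$. Since $V^\pi\le TV^\pi$, we have $V_\theta-TV_\theta\le(1+\gamma)e$. Also $\rho V_\theta\ge J(\pi)-e$. Now use~\eqref{eq:main} and the identity $1+(1+\gamma)H=2H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take a deterministic binary tree of depth $L$ with absorbing leaves, started at the root. One leaf, chosen uniformly at random, has reward $\eps_0$. All other rewards are $-\eps_0$. Let $\psi=0$, so that $C_\psi=1$ and $\eps=\|T0\|_\infty=\eps_0$. Until the planner sees the good leaf, its observations do not depend on which leaf it is. It sees at most $2^{L/2}+1$ leaves by the time it enters one. So it enters the good leaf with probability at most $2^{1-L/2}$. Otherwise it loses $2\eps_0H\gamma^L$. Some choice of the leaf gives at least the average loss.
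\end{proof}

\subsection{Least-squares case}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The calls are made in decreasing order of $h$, so the labels at time $h$ estimate the final $v_h$. Let $\Delta_h$ be the error of that call. Since $p_h\le C\mu$,
\[
p_h(V_u-v_h)_+\le C\mu(V_u-v_h)_+\le\Omega_h(u)+C\Delta_h\qquad(u\in U).
\]
Thus $X_h\le C\Delta_h$ and $\E X_h\le9C\eta$.

Fix $\theta$, and let $g=|TV_\theta-V_\theta|$ and $\beta=C^{1/r}\|g\|_{r,\mu}$. For $t\ge0$, apply Lemma~\ref{lem:opt} to $V=V_\theta-Ht$, which satisfies $V-TV\le g-t$. Together with Lemma~\ref{lem:earn}, this gives
\[
\E J(\hat\pi)\ge\rho V_\theta-H\{t+C\mu(g-t)_+\}-H(10C+2)\eta-\gamma^NG .
\]
The last two terms total at most $\xi$.

We claim that the braces are at most $\beta$ for $t=(1-1/r)\beta$. This is immediate if $r\in\{1,\infty\}$ or $\beta=0$. Otherwise Young's inequality gives $g\le t+g^r/(r\beta^{r-1})$, and so $C\mu(g-t)_+\le\beta/r$. Hence $\E J(\hat\pi)\ge\rho V_\theta-H\beta-\xi$.

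Under any policy, the law of $s_h$ is at most $C\mu$. Jensen's inequality then gives $\E g(s_h)\le\beta$, and Lemma~\ref{lem:tele} gives $J^*\le\rho V_\theta+H\beta$. Combining the two bounds proves the claim. The cost is bounded as in Theorem~\ref{thm:main}.
\end{proof}

\section{SCBR and games}

\begin{proof}[Proof of Theorems~\ref{thm:soft} and~\ref{thm:games}]
For $q\in\R^{\cA}$, let $\operatorname{val}(q)$ be $\lambda\ln\sum_ae^{q_a/\lambda}$ in the soft case, and the value of the matrix game in the game case. Use $\operatorname{val}$ in place of $\max_a$ in~\eqref{eq:env}. The preceding proofs use three properties of the maximum.

First, $\operatorname{val}$ is monotone, satisfies $\operatorname{val}(q+c)=\operatorname{val}(q)+c$ for constants $c$, and is at least $\min_aq_a$. In particular, it is $1$-Lipschitz in the maximum norm. This gives~\eqref{eq:range}, the bounds on the label errors and on $\Delta$ in Lemma~\ref{lem:acc}, and Lemma~\ref{lem:opt}.

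Second, the action rule earns $\operatorname{val}(\hat q)$ in expectation. In the soft case, the Boltzmann distribution $\omega$ satisfies $\sum_a\omega_a\hat q_a+\lambda\operatorname{Ent}(\omega)=\operatorname{val}(\hat q)$. By concavity, averaging $\omega$ over the simulator draws can only increase the entropy. In the game case, a maximin strategy gives $\E[\hat q_a\mid\hat q]\ge\operatorname{val}(\hat q)$ against every opponent. The inequalities~\eqref{eq:entry} hold for every $a$. So the displayed inequality in the first part of Lemma~\ref{lem:acc} remains valid, with the entropy added to the reward in the soft case. Entropy is nonnegative, so the tail bound is unchanged, and Lemma~\ref{lem:earn} follows.

Third, the inequality of Lemma~\ref{lem:tele} bounds the optimal return. In the soft case, this follows from $\sum_a\omega_aq_a+\lambda\operatorname{Ent}(\omega)\le\operatorname{val}(q)$ for every distribution $\omega$. In the game case, let the opponent play a minimax strategy of the matrix game that defines $(TV)(s)$ at each state.

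Finally, the telescoping bound in Step~1 holds on every run, however the laws $p_h^k\in\cP$ are chosen. The bound $X_h\le C\Delta_h$ in the weighted case does not depend on the opponent. The proofs of Theorems~\ref{thm:main} and~\ref{thm:weighted} and of the first bound of Corollary~\ref{cor:main} therefore apply unchanged.
\end{proof}

\end{document}
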